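\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ei}{e^{\mathrm{i}\vartheta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Selecting the order of TC kernels:\\ nearly parametric identification under\\ arbitrarily fast sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based methods estimate an impulse response under a Gaussian prior whose hyperparameters are learnt from the data. The tuned-correlated (TC) and diagonal-correlated (DC) kernels have been extended to every order, higher orders giving smoother estimates. In this paper we determine what is gained by raising the order, and how to choose it. Take any stable finite dimensional continuous-time system, observed through $N$ samples with noise variance $\sigma^2$ and a persistently exciting input. We prove that, if the order of the TC kernel is tuned by marginal likelihood together with the other hyperparameters, then the squared error is $O(\sigma^2\log N/N)$, with a constant independent of the sampling period. Under fast sampling the selected order grows like $\log N$. As soon as two poles decay at different rates, no exponentially convex local stationary kernel has a better rate, even if it is designed with full knowledge of the system. A growing order is necessary: under fast sampling, for every system with two distinct poles, the TC, DC and stable spline kernels, and their fixed-order extensions, lose a power of $N$ however they are tuned.
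\end{abstract}

\section{Introduction}\label{sec_intro}
When the structure of a linear system is known, Prediction Error Methods (PEM) estimate it from $N$ data with a squared error proportional to $1/N$, see \cite{ljung}. Kernel-based methods dispense with this knowledge \cite{pdn,col,survey}. They model the impulse response as a Gaussian process and tune a few hyperparameters of its covariance, the kernel, by marginal likelihood. How much accuracy is given up in this way depends on the kernel.

The usual choices are the tuned-correlated (TC), diagonal-correlated (DC) and stable spline (SS) kernels. Using the filter-based viewpoint of \cite{marconato}, Zorzi \cite{zorzi} embedded TC and DC in two families, TC$\delta$ and DC$\delta$, whose order $\delta\in\mathbb N$ sets the smoothness. These kernels have banded inverses and, like SS, are exponentially convex local stationary (ECLS) \cite{chen,harmonic}. In the experiments of \cite{zorzi}, TC2 behaves like SS, and in the last study the best estimator is TC6, the highest order tried. That paper leaves open whether such a gain goes beyond a constant factor, where one should stop, and whether the data can tell.

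The existing theory does not settle these questions. Hyperparameter estimators have been analyzed for a fixed finite impulse response \cite{mu}, and stable spline estimators are minimax optimal in order over fixed classes of exponentially stable discrete-time systems \cite{scampicchio}. Smoothness, however, matters most when the response is spread over many samples, and in those results the number of such samples is a constant. To see the effect of the order one needs bounds which are uniform in the sampling period $h$.

Our purpose is to provide these bounds for finite dimensional systems. We show that TC$\delta$, with $\delta$ treated as one more hyperparameter, is within a factor $\log N$ of the parametric rate, uniformly in $h$. We also show that the marginal likelihood stops by itself at an order proportional to $\log N$, and that no design of the stationary part of an ECLS kernel removes the logarithm. Finally, we prove that the standard kernels are polynomially worse. For instance, take a white input, a constant signal to noise ratio, $h=N^{-1/2}$, and any system with two poles having different real parts. The relative squared error then behaves as follows.
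\begin{center}
\begin{tabular}{lcc}
\hline
kernel & marginal likelihood & oracle tuning\\
\hline
TC, DC & $\asymp N^{-2/3}$ & $\geq cN^{-4/5}$\\
SS, TC2, DC2 & $\asymp N^{-4/5}$ & $\geq cN^{-8/9}$\\
TC$\delta$, order estimated & $\leq C\log N/N$ & $\geq c\log N/N$\\
any ECLS kernel & & $\geq c\log N/N$\\
\hline
\end{tabular}
\end{center}

Several earlier ideas are close to ours. Laguerre models approximate a system equally well at all fast sampling rates \cite{wahlberg}, so least squares on about $\log N$ Laguerre functions with a well chosen pole has an error of order $\log N/N$; see \cite{obf} for regularized versions. Our result is that a smoothness kernel reaches this accuracy through the marginal likelihood alone. The exponents in the first two rows are those of smoothing splines \cite{wahba}, in agreement with the Sobolev description of these kernels \cite{fang}. In statistics, the likelihood has been used to select the order of a spline \cite{serra}, the smoothness of a Mat\'ern kernel \cite{karvonen}, and the regularity of a diagonal prior \cite{knapik}. For analytic signals, the bound in \cite{knapik} exceeds the optimal rate by more than any power of the logarithm, while rescaled Gaussian kernels give the parametric rate up to a higher power of the logarithm \cite{vdv}. We borrow the comparison of the likelihood with its mean, see e.g.\ \cite{sniekers}, and the use of Blaschke products to bound eigenvalues \cite{fisher}. In our problem these tools give $\log^2N/N$. The sharp rate requires two further steps: locating the minimizer of the likelihood, and a contraction argument in Laguerre coordinates which controls the bias there.

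Section \ref{sec_pem} describes the problem and recalls the kernels. Section \ref{sec_freq} studies them in the frequency domain, and Section \ref{sec_ml} deals with the marginal likelihood. The main result is proved in Section \ref{sec_order}. Sections \ref{sec_ecls} and \ref{sec_fixed} give the lower bounds for ECLS kernels and for kernels of fixed order. Section \ref{sec_conc} concludes the paper.

{\em Notation}. Calligraphic letters such as $\Kc$ are infinite matrices, and $K$ is the leading $T\times T$ block of $\Kc$. A complex sequence $x\in\ell^2$ is identified with the function $x(z)=\sum_{t\geq1}x_tz^{t-1}$ of the Hardy space $H^2$ of the unit disc. For $|p|<1$ let
\[
b_p(z)=\frac{z-p}{1-\bar pz},\qquad k_p(z)=\frac{\sqrt{1-|p|^2}}{1-\bar pz}.
\]
The relation $x=k_p\cdot(X\circ b_p)$ defines a unitary map $x\mapsto X$ of $H^2$. The Taylor coefficients $X_0,X_1,\ldots$ of $X$ are the \emph{Laguerre coefficients} of $x$ at $p$. Since $|b_p'|=|k_p|^2$, for every arc $\Gamma$ in the disc
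\begin{equation}\label{change}
\int_\Gamma|x|^2|\dd z|=\int_{b_p(\Gamma)}|X|^2|\dd\zeta|.
\end{equation}
Both $|b_p(z)|$ and $\operatorname{artanh}|b_p(z)|$ are distances between $p$ and $z$, invariant under automorphisms of the disc. We put $L=\log N$. The letters $c,C$ denote positive constants which may change at each occurrence, and $u\asymp v$ means $cv\leq u\leq Cv$.

\section{Kernel-based identification from sampled data}\label{sec_pem}
Let $G\neq0$ be a real, stable, strictly proper rational transfer function in continuous time, with minimal realization $(\mathsf A,\mathsf B,\mathsf C)$. Its distinct poles are $\xi_i$, with multiplicities $m_i$. Sampling with period $h$ and a zero-order hold gives
\[
y(t)=\sum_{k\geq1}g(k)u(t-k)+e(t),\qquad g(k)=\int_{(k-1)h}^{kh}\mathsf Ce^{\mathsf A\tau}\mathsf B\,\dd\tau,
\]
for $t=1\ldots N$. Here $e$ is white Gaussian noise with known variance $\sigma^2$. The input vanishes for $t\leq0$ and is deterministic; a random input independent of $e$ is handled by conditioning. In vector form, $y=\Ac g+e$. Given a practical length $T$, let $A$ be formed by the first $T$ columns of $\Ac$ and $g_T$ by the first $T$ entries of $g$. For a kernel $\Kc$ and a scale $\lambda\geq0$, the estimate and the negative log-marginal likelihood are
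\begin{align*}
\hat g&=\lambda KA^\top(\lambda AKA^\top+\sigma^2I)^{-1}y,\\
\ell&=\log\det(\lambda AKA^\top+\sigma^2I)+y^\top(\lambda AKA^\top+\sigma^2I)^{-1}y.
\end{align*}
We extend $\hat g$ by zeros and define
\[
n=\frac{N\|g\|^2}{\sigma^2},\qquad a=\frac{N\lambda}{\sigma^2},\qquad \Ec=\frac{N\|\hat g-g\|^2}{\sigma^2}.
\]
The relative squared error is $\Ec/n$, and the parametric rate corresponds to a bounded $\Ec$. A white input with constant signal to noise ratio gives $n\asymp N$. The system $G$ and a number $0<\kappa<1$ are fixed, whereas $h$, $T$, $\sigma$ and $u$ may vary with $N$.

\begin{assumption}\label{ass1}
We have $h\max_i|\xi_i|\leq1/2$, $T\leq N$, $hT/\log N\to\infty$, $N^\kappa\leq n\leq N^{1/\kappa}$ and $\|A\|^2\leq N^{1/\kappa}$.
\end{assumption}
\begin{assumption}\label{ass2}
We have $\kappa NI\preceq A^\top A\preceq\kappa^{-1}NI$.
\end{assumption}

Assumption \ref{ass1} is in force throughout. It allows a constant $h$ as well as $h\to0$, and it implies that $\sqrt N\|g-g_T\|/\sigma$ and $\|\Ac g-Ag_T\|/\sigma$ are smaller than any power of $1/N$. Assumption \ref{ass2} is persistence of excitation. For a white Gaussian input and $T\leq N/\log^5N$ it holds with probability tending to one, see e.g.\ \cite{oymak}. All statements are meant for $N$ large enough. Constants depend only on $G$, $\kappa$ and any constant named in the hypotheses; in particular they never depend on $h$.

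As in \cite{zorzi}, $T$ should be so large that truncation plays no role. Accordingly, we call the pair $(\lambda,\Kc)$ \emph{admissible} if the prior energy beyond $T$ is below the noise level:
\begin{equation}\label{adm}
a\sum_{t>T}[\Kc]_{t,t}\leq1 .
\end{equation}

\subsection{TC and DC kernels of any order: an overview}
Let $0<\beta<1$, $\rho=\sqrt\beta$ and $\Dc=\diag(\beta^{-1},\beta^{-2},\ldots)$. Let $\Fc_\alpha$ be the lower triangular Toeplitz matrix with first column $(1,-\alpha,0,\ldots)$, and $\Fc=\Fc_1$. With a normalization convenient for us, the TC kernel of order $\delta$ is \cite{zorzi}
\begin{equation}\label{TCd}
\Kc_{TC\delta}=\beta^{-1}(1-\rho)^{2\delta}(\Fc^{-\delta})^\top\Dc^{-1}\Fc^{-\delta}.
\end{equation}
Up to a positive factor, $\delta=1$ gives the TC kernel $\beta^{\max(t,s)}$, and DC$\delta$ is obtained on replacing $\Fc^\delta$ by $\Fc^{\delta-1}\Fc_\alpha$ with $0\leq\alpha\leq1$. The DC kernel is $\alpha^{|t-s|}\beta^{\max(t,s)}$ with $|\alpha|<1/\rho$; it is diagonal for $\alpha=0$. The SS kernel is
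\[
[\Kc_{SS}]_{t,s}=\tfrac12\gamma^{t+s+\max(t,s)}-\tfrac16\gamma^{3\max(t,s)},\qquad\beta=\gamma^3.
\]
We call all these the \emph{standard kernels}, and assign order one to DC and order two to SS. They are ECLS, that is, $[\Kc]_{t,s}=\rho^{t+s}W(t-s)$ for a real stationary covariance $W$.

\section{Frequency analysis of the kernels}\label{sec_freq}
For an ECLS kernel, $x^*\Kc x$ is the integral of $|x|^2$ with respect to a finite measure on the circle $|z|=\rho$. For a standard kernel this measure has a density $w$:
\begin{equation}\label{repr}
x^*\Kc x=\frac1{2\pi}\int_{-\pi}^\pi|x(\rho\ei)|^2w(\vartheta)\,\dd\vartheta .
\end{equation}
We use the rescaled frequency
\[
\omega=\frac{2\sqrt\rho\,|\sin(\vartheta/2)|}{1-\rho}\in[0,\omega_{\max}],\qquad\omega_{\max}=\frac{2\sqrt\rho}{1-\rho},
\]
which satisfies
\begin{equation}\label{geom}
|1-\rho\ei|^2=(1-\rho)^2(1+\omega^2),\qquad|b_\rho(\rho\ei)|^2=\frac{\rho\omega^2}{(1+\rho)^2+\rho\omega^2}.
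\end{equation}

\begin{proposition}\label{prop_w}
The kernel \eqref{TCd} has $w=(1+\omega^2)^{-\delta}$. After multiplication by a positive factor, SS has $w\asymp(1+\omega^2)^{-2}$, and each standard kernel of order at most $D$ satisfies, for $z=\rho\ei$,
\begin{equation}\label{wD}
w\geq c(1+\omega^2)^{-D},\qquad w\,|(z+\rho)b_\rho(z)|^2\leq C .
\end{equation}
\end{proposition}
\begin{proof}
The matrix $\Fc_\alpha$ multiplies $x(z)$ by $1-\alpha z$, so the first claim follows from Parseval's identity and \eqref{geom}. For DC put $\varrho=\alpha\rho$ and take $w=(1-\min(\varrho,\rho))^2/|1-\varrho\ei|^2$. If $0\leq\varrho\leq\rho$, then $(1+\omega^2)^{-1}\leq w\leq1$, which also settles DC$\delta$. If $\varrho<0$, then $w\geq1$ and $|1+\ei|\leq2|1-\varrho\ei|$. If $\varrho>\rho$, use
\[
\tfrac12|1-\ei|\leq|1-\varrho\ei|\leq2|1-\rho\ei|,\qquad|b_\rho(z)|\leq\frac{|1-\ei|}{1-\rho}.
\]
For SS put $v=\sqrt\gamma$, so that $\rho=v^3$ and $W(k)=v^{|k|}/2-v^{3|k|}/6$. The spectral density of $W$ is
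\[
\frac{(1-v^2)^3(1+v^2+v\cos\vartheta)}{3|1-v\ei|^2|1-v^3\ei|^2}.
\]
Here $1+v^2+v\cos\vartheta\in[3/4,3]$, and $|1-v\ei|\asymp|1-v^3\ei|$ because $v-v^3\leq2(1-v)$.
\end{proof}

From now on the standard kernels are normalized in this way, the factor being absorbed in $\lambda$. Notice that $c\,\Kc_{TC2}\preceq\Kc_{SS}\preceq C\Kc_{TC2}$ with absolute constants. For TC$\delta$ and SS we have $[\Kc]_{t,t}\leq C\beta^{t-1}$. Hence, by Assumption \ref{ass1},
\begin{equation}\label{adm2}
a\leq N^C\ \text{ and }\ 1-\rho\geq ch\quad\Longrightarrow\quad\text{the pair is admissible.}
\end{equation}

Next we bound from below the eigenvalues $\mu_1\geq\mu_2\geq\ldots$ of $a\Kc$. We need a Remez-type estimate.

\begin{lemma}\label{lem_int}
Let $E$ be a circular arc in the unit disc with diameter at least $\epsilon\in(0,1]$, and let $X\in H^2$, $j\geq1$. There is a polynomial $P$ of degree less than $j$ which agrees with $X$ at $j$ distinct points of $E$ and satisfies
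\[
\max_{|\zeta|\leq1}|P(\zeta)|^2\leq(C/\epsilon)^{2j}\int_E|X|^2|\dd\zeta| .
\]
\end{lemma}
\begin{proof}
For a suitable $\zeta_*\in E$, the $1$-Lipschitz function $|\zeta-\zeta_*|$ takes on $E$ all values in $[0,\epsilon]$. Averaging over $v\in(0,\epsilon/j)$, we find $v$ and points $\zeta_0,\ldots,\zeta_{j-1}\in E$ with $|\zeta_l-\zeta_*|=v+l\epsilon/j$ and $\sum_l|X(\zeta_l)|^2\leq(j/\epsilon)\int_E|X|^2|\dd\zeta|$. Since $|\zeta_l-\zeta_k|\geq\epsilon|l-k|/j$, on the unit disc the moduli of the Lagrange basis polynomials sum to at most
\[
\sum_{l=0}^{j-1}\frac{(2j/\epsilon)^{j-1}}{l!\,(j-1-l)!}=\frac{(4j/\epsilon)^{j-1}}{(j-1)!}\leq(4e/\epsilon)^{j-1}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop_eig}
Suppose that $aw\geq B$ on the arc $\Gamma=\{\rho\ei:|\vartheta|\leq\vartheta_0\}$, with $0<\vartheta_0\leq\pi$. Let $\Omega$ and $r$ be the maxima of $\omega$ and $|b_\rho|$ on $\Gamma$. Then, for $j\geq1$:
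\begin{itemize}
\item[(i)] $\mu_j\geq\frac25B\beta^{2\pi j/\vartheta_0}$, and if $\rho\geq1/2$ then $\mu_j\geq\frac25Be^{-26j/\Omega}$;
\item[(ii)] $\mu_j\geq B(cr)^{2j}$.
\end{itemize}
\end{proposition}
\begin{proof}
In both cases we apply the min-max principle to a space of dimension $j$.

(i) Let $l=\lceil\pi/\vartheta_0\rceil\leq2\pi/\vartheta_0$ and consider the polynomials $x$ with $x(\rho z)=(1+z+\dots+z^{l-1})P(z^l)$, $\deg P<j$. For $z=\ei$ and $|\vartheta|\leq\pi/l$ the first factor has modulus at least $2l/\pi$. Integrating over this interval only,
\[
a\,x^*\Kc x\geq\frac{4B}{\pi^2}\,l\|P\|^2=\frac{4B}{\pi^2}\sum_t\beta^{t-1}|x_t|^2\geq\frac25B\beta^{jl}\|x\|^2 .
\]
For the second form use $\vartheta_0\geq(1-\rho)\Omega$ and $\log(1/\beta)\leq4(1-\rho)$.

(ii) Take $x=k_\rho\cdot(P\circ b_\rho)$ with $\deg P<j$. The arc $b_\rho(\Gamma)$ contains $0$, so its diameter is at least $r$. Apply \eqref{change} and Lemma \ref{lem_int} with $X=P$.
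\end{proof}

We now turn to the system. Its discrete-time poles $p_i=e^{h\xi_i}$ satisfy
\begin{equation}\label{poles}
1-|p_i|\asymp|1-p_i|\asymp h,\qquad\operatorname{Re}p_i\geq\tfrac12,\qquad|b_{p_l}(p_i)|\geq c\quad(l\neq i).
\end{equation}
For an ECLS kernel define
\[
\|x\|_a^2=\|x\|^2+a\,x^*\Kc x,\qquad q_i(a)=\sup_{\|x\|_a\leq1}\ \sum_{j<m_i}|X^{(i)}_j|^2,
\]
where $X_j^{(i)}$ are the Laguerre coefficients of $x$ at $p_i$. The next result allows us to treat one pole at a time.

\begin{proposition}\label{prop_poles}
For every ECLS kernel and $a\geq0$,
\[
\sup_{\|x\|_a\leq1}|g^\top x|^2\asymp h\sum_iq_i(a).
\]
In particular, $\|g\|^2\asymp h$.
\end{proposition}
\begin{proof}
We have $g^\top x=\mathsf C\,x(e^{\mathsf Ah})\int_0^he^{\mathsf A\tau}\mathsf B\,\dd\tau$. Expanding $x$ around $p_i$ on each generalized eigenspace of $\mathsf A$ gives
\begin{equation}\label{jets}
g^\top x=\sqrt h\sum_i\sum_{j<m_i}\gamma_{ij}\,\frac{h^{j+1/2}x^{(j)}(p_i)}{j!},\qquad|\gamma_{ij}|\leq C .
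\end{equation}
The top coefficient $\gamma_{i,m_i-1}$ equals $p_i^{m_i-1}(p_i-1)/(h\xi_i)$ times the leading partial fraction coefficient of $G$ at $\xi_i$, so its modulus is at least $c$. With $s_i=(1-|p_i|^2)/h\asymp1$,
\[
\sqrt h\,x(p_i+hv)=\frac{\sqrt{s_i}}{s_i-\bar p_iv}\,X^{(i)}\Big(\frac{v}{s_i-\bar p_iv}\Big).
\]
Comparing powers of $v$, we obtain $g^\top x=\sqrt h\sum_i\sum_{j<m_i}\tilde\gamma_{ij}X_j^{(i)}$, again with $|\tilde\gamma_{ij}|\leq C$ and $|\tilde\gamma_{i,m_i-1}|\geq c$. This proves the upper bound.

Multiplication by a Blaschke product does not increase $\|\cdot\|_a$. Let $B_i=\prod_{l\neq i}b_{p_l}^{m_l}$. For $j<m_i$, the number $h^{-1/2}g^\top(xB_ib_{p_i}^{m_i-1-j})$ equals $\tilde\gamma_{i,m_i-1}B_i(p_i)X_j^{(i)}$ plus a combination of $X_0^{(i)},\ldots,X_{j-1}^{(i)}$ with bounded coefficients. Since $|B_i(p_i)|\geq c$, induction on $j$ gives the lower bound. The last claim is the case $a=0$.
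\end{proof}

\section{Analysis of the marginal likelihood}\label{sec_ml}
Let $f=Ag_T/\sigma$, $\Sigma=\lambda AKA^\top/\sigma^2$ and $H=\Sigma(I+\Sigma)^{-1}$. Denote the eigenvalues of $\Sigma$ by $\nu_1\geq\nu_2\geq\ldots$ and put
\begin{gather*}
V=\log\det(I+\Sigma),\qquad d=\tr H,\qquad Q=f^\top(I-H)f,\\
J=V-d+Q,\qquad R=\tr H^2+\|(I-H)f\|^2 .
\end{gather*}
Apart from the tail of $g$ and an additive constant, $J$ is the mean of $\ell$, and $R$ is the mean of $\|A(\hat g-g_T)\|^2/\sigma^2$. We have $V-d=\sum_j\psi(\nu_j)$, where $\psi(\nu)=\log(1+\nu)-\nu/(1+\nu)\geq\frac12\nu^2/(1+\nu)^2$. Therefore
\begin{equation}\label{RJ}
Q\leq J\leq V+Q,\qquad R\leq2J,\qquad R\leq d+Q .
\end{equation}
We also recall the variational formula
\begin{equation}\label{Qvar}
Q=\min_v\ \sigma^{-2}\|A(g_T-(\lambda K)^{1/2}v)\|^2+\|v\|^2 .
\end{equation}
Three known facts will be used.

\begin{lemma}[\cite{pollack}]\label{lem_sign}
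A family of $m\geq3$ real polynomials of degree at most $k$ in three variables has at most $(Cmk)^3$ sign patterns in $\{-1,0,1\}^m$.
\end{lemma}
\begin{lemma}[\cite{laurent}]\label{lem_lm}
If $\varepsilon\sim\mathcal N(0,I)$ and $0\preceq M\preceq I$, then $|\varepsilon^\top M\varepsilon-\tr M|\leq2\sqrt{t\tr M^2}+2t$ with probability at least $1-2e^{-t}$.
\end{lemma}
\begin{lemma}[Rotfel'd, see \cite{bourin}]\label{lem_rot}
If $\phi\geq0$ is concave on $[0,\infty)$ and $M_1,M_2\succeq0$, then $\tr\phi(M_1+M_2)\leq\tr\phi(M_1)+\tr\phi(M_2)$.
\end{lemma}

\begin{proposition}\label{prop_noise}
Let $\ell_0=N\log\sigma^2+\|e\|^2/\sigma^2$. With probability at least $1-1/N$ we have $\|e\|^2\leq4N\sigma^2$ and
\begin{equation}\label{noise}
|\ell-\ell_0-J|+\big|\sigma^{-2}\|A(\hat g-g_T)\|^2-R\big|\leq C\sqrt{LR}+CL,
\end{equation}
simultaneously for all $\lambda\geq0$ and all standard kernels of order at most $N$.
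\end{proposition}
\begin{proof}
Put $\varepsilon=e/\sigma$ and ignore for the moment the tail of $g$. The two differences in \eqref{noise} are
\[
2\varepsilon^\top(I-H)f-(\varepsilon^\top H\varepsilon-\tr H),\qquad(\varepsilon^\top H^2\varepsilon-\tr H^2)-2\varepsilon^\top H(I-H)f .
\]
By Lemma \ref{lem_lm} and the Gaussian tail bound, with probability at least $1-1/N$ we have $\|\varepsilon\|^2\leq4N$, and \eqref{noise} holds on any prescribed set of polynomially many matrices $H$. Since $\|f\|\leq N^C$, there is an integer $C_1$ such that changing the entries of $H$ by at most $N^{-C_1}$ changes the two differences and $R$ by at most one. Restoring the tail of $g$ has an even smaller effect. It thus suffices to find a net of polynomial size with this accuracy.

Fix the type and the order of the kernel. For SS, $K$ is a multiple of a polynomial matrix in $\gamma$. Otherwise $W$ is the covariance of the autoregression with polynomial $(1-\rho z)^{\delta-1}(1-\alpha\rho z)$. By the Yule--Walker equations and Cramer's rule, $K$ is then a scalar multiple of a polynomial matrix in $(\rho,\alpha)$ of degree $O(N^2)$. After absorbing the scalar in $\lambda$, the functions
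\[
\det(I+\Sigma)\,\big([H]_{t,s}-kN^{-C_1}\big),\qquad1\leq t,s\leq N,\quad k\in\mathbb Z,\ |k|\leq N^{C_1},
\]
are polynomials of degree $O(N^3)$ in at most three variables. Their signs determine each entry of $H$ within $N^{-C_1}$. Choose one matrix for each sign pattern which occurs, and apply Lemma \ref{lem_sign}.
\end{proof}

All the probability statements below refer to this event. On it, by \eqref{RJ}, any two pairs (the second marked by a star) satisfy
\begin{equation}\label{oracle}
\ell\leq\ell_*\quad\Longrightarrow\quad J+\sigma^{-2}\|A(\hat g-g_T)\|^2\leq C(V_*+Q_*+L).
\end{equation}

\begin{proposition}\label{prop_up}
Consider TC$\delta$ with $\rho\geq1/2$, and let $\bar a=\lambda\|A\|^2/\sigma^2$.
\begin{itemize}
\item[(i)] If $\bar a\leq N^{C_0}$, and either $\delta\geq L/C_0$ or $1-\rho\geq1/C_0$, then $V\leq CL^2$ and $d\leq CL$.
\item[(ii)] If $\delta=D$ is fixed, then $V\leq C(1+\bar a)^{1/(2D)}$.
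\item[(iii)] If $\beta=\beta_*:=\max_i|p_i|$, then $Q\leq C_*^\delta\,n/a$, with $C_*$ depending only on $G$.
\end{itemize}
\end{proposition}
\begin{proof}
Split the integral \eqref{repr} at the multiples of $1-\rho$. On the two arcs with $k\leq|\vartheta|/(1-\rho)\leq k+1$ we have $\omega^2\geq k^2/5$, hence $\bar aw\leq a_k:=\bar a(1+k^2/5)^{-\delta}$. If $z_k$ is the midpoint of such an arc, then $|b_{z_k}|\leq1/2$ on it. The subspace $b_{z_k}^jH^2$ has codimension $j$, so the $(j+1)$-th eigenvalue of the corresponding part of $\bar a\Kc$ is at most $4^{-j}a_k$. The same holds for its leading block. Moreover, $\nu_j$ is at most the $j$-th eigenvalue of $\bar aK$. Lemma \ref{lem_rot} and summation over $j$ give
\[
d\leq C\sum_k\log(1+a_k),\qquad V\leq C\sum_k\big[\log(1+a_k)+\log^2(1+a_k)\big],
\]
where $0\leq k\leq\pi/(1-\rho)$. In case (i), either the number of terms is bounded, or $a_k\leq(C/(1+k^2/5))^\delta\leq C/k^2$ for all $k\geq C$. In case (ii), compare the sum with an integral and rescale $k$ by $\bar a^{1/(2D)}$.

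For (iii) let $\Phi(z)=x(z)(1-\rho)^\delta/(1-z)^\delta$. Its mean square on $|z|=\rho$ is $x^*\Kc x$, so $|\Phi(z)|^2\leq x^*\Kc x/(1-|z|^2/\rho^2)$. Since $\rho-|p_i|\asymp1-\rho\asymp h$, we get $|x(z)|^2\leq C^\delta h^{-1}x^*\Kc x$ on discs $|z-p_i|\leq ch$. Cauchy's estimates and \eqref{jets} give $|g^\top x|^2\leq C_*^\delta\|g\|^2x^*\Kc x$, hence $g_T^\top K^{-1}g_T\leq C_*^\delta\|g\|^2$. By \eqref{Qvar}, $Q\leq g_T^\top K^{-1}g_T/\lambda$, and $\|g\|^2/\lambda=n/a$.
\end{proof}

Under persistence of excitation, these quantities are governed by those of Section \ref{sec_freq}. We write $m$ for the number of indices $j$ with $\mu_j\geq4$.

\begin{proposition}\label{prop_red}
Under Assumption \ref{ass2}, for every admissible pair with an ECLS kernel we have $\nu_j\geq c\mu_j$ for $j\leq m$, and
\begin{gather}
cQ\leq n\sum_iq_i(a)\leq C(Q+1),\label{Qq}\\
R\geq c\,(m+Q^2/n).\label{Rlow}
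\end{gather}
\end{proposition}
\begin{proof}
By \eqref{adm}, deleting the columns of $(a\Kc)^{1/2}$ beyond $T$ changes its singular values by at most one. So the $j$-th eigenvalue of $aK$ is at least $\mu_j/4$ for $j\leq m$, and $\nu_j\geq\kappa\mu_j/4$. This gives $\tr H^2\geq cm$. Together with $Q\leq\|f\|\,\|(I-H)f\|$ and $\|f\|^2\leq n/\kappa$, it proves \eqref{Rlow}.

By \eqref{Qvar} and Assumption \ref{ass2}, $Q\asymp N\sigma^{-2}g_T^\top(I+aK)^{-1}g_T$. The last quadratic form is the supremum of $|g^\top x|^2$ over those $x$ with $\|x\|_a\leq1$ which vanish beyond $T$. If $x$ is arbitrary and $x'$ is its truncation, then \eqref{adm} gives $\|x'\|_a^2\leq2\|x\|_a^2$, while $|g^\top(x-x')|\leq\|g-g_T\|\,\|x\|$. Now \eqref{Qq} follows from Proposition \ref{prop_poles} and $Nh/\sigma^2\asymp n$.
\end{proof}

\section{Estimation of the order}\label{sec_order}
Fix a maximal order $\bar\delta$ with $\lceil\log N\rceil\leq\bar\delta\leq N$. Let $(\hat\lambda,\hat\beta,\hat\delta)$ be any minimizer of $\ell$ for the kernel \eqref{TCd} over the compact set
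\[
\Theta=\{(\lambda,\beta,\delta):\ \lambda\geq0,\ \ \tfrac14\leq\beta\leq1-\tfrac1N,\ \ \delta\in\{1,\ldots,\bar\delta\},\ \ \text{\eqref{adm} holds}\}.
\]
This set does not involve $G$ or $h$. In this section $\hat g$ is the resulting estimate. We begin with a bound which needs no excitation, and so covers the band-limited inputs used in \cite{zorzi}.

\begin{theorem}\label{th_any}
With probability at least $1-1/N$, the minimizer satisfies $J\leq C\log^2N$ and $\|\Ac(\hat g-g)\|^2\leq C\sigma^2\log^2N$.
\end{theorem}
\begin{proof}
Take $\beta=\beta_*$, $\delta=\lceil L\rceil$ and $a=C_*^\delta n\leq N^C$. This point lies in $\Theta$ by \eqref{adm2}. By Proposition \ref{prop_up} it has $V\leq CL^2$ and $Q\leq1$. Apply \eqref{oracle}.
\end{proof}

The bound on $J$ is enough to locate the hyperparameters. Let $\Lambda=\log a$. For $a>1$, let $\Gamma_1\subseteq\Gamma_0$ be the arcs of the circle $|z|=\rho$ on which $aw\geq\sqrt a$ and $aw\geq1$, respectively. Let $r_1\leq r_0$ be the maxima of $|b_\rho|$ on them.

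\begin{proposition}\label{prop_loc}
Let Assumption \ref{ass2} hold, and suppose that $G$ has at least two distinct poles or that $\bar\delta=\lceil\log N\rceil$. Every point of $\Theta$ with $J\leq C_0L^2$ satisfies
\begin{equation}\label{loc}
\begin{gathered}
\Lambda\asymp L,\qquad\delta\leq CL,\qquad1-\rho\asymp h,\\
c\leq r_1\leq r_0\leq1-c,\qquad\max_i|b_\rho(p_i)|\leq1-c .
\end{gathered}
\end{equation}
Moreover, there is a constant $h_0>0$ such that $\delta\geq cL$ when $h\leq h_0$.
\end{proposition}
\begin{proof}
By \eqref{Qq}, $q_i(a)\leq CL^2/n\leq N^{-c}$. Taking $x=k_{p_i}$ shows that $q_i(a)\geq1/(1+a)$, so $\Lambda\geq cL$. Since $\psi(\nu)\geq\log\nu-1$, Proposition \ref{prop_red} and $J\leq C_0L^2$ yield
\begin{equation}\label{star}
\mu_j\geq a^{1/4}\quad\Longrightarrow\quad j\leq CL^2/\Lambda .
\end{equation}
Let $\Omega_1\leq\Omega_0$ be the maxima of $\omega$ on $\Gamma_1,\Gamma_0$. Then
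\begin{equation}\label{Om}
1+\Omega_1^2=\min\{e^{\Lambda/(2\delta)},1+\omega_{\max}^2\},\qquad1+\Omega_0^2\leq(1+\Omega_1^2)^2 .
\end{equation}
By Proposition \ref{prop_eig}(i), $\mu_j\geq a^{1/4}$ for $j\leq c\Omega_1\Lambda$. Hence $\Omega_1\leq C$ by \eqref{star}. From \eqref{geom} and \eqref{Om} we deduce $r_0\leq1-c$ and $r_0\asymp r_1\asymp\Omega_1$.

Put $k=\lceil\Lambda/(2\log(1/r_0))\rceil$. Then $aw|b_\rho|^{2k}\leq1$ on the whole circle. Taking $x=b_\rho^kk_{p_i}$ gives $q_i(a)\geq|b_\rho(p_i)|^{2k}/2$, and so
\begin{equation}\label{kL}
|b_\rho(p_i)|^{k}\leq e^{-cL}\qquad\text{for every }i .
\end{equation}
On the other hand, Proposition \ref{prop_eig}(ii) gives $\mu_j\geq\sqrt a\,(cr_1)^{2j}\geq\sqrt a\,r_0^{Cj}$, which is at least $a^{1/4}$ for $j\leq c(k-1)$. By \eqref{star},
\begin{equation}\label{kU}
k\leq C(1+L^2/\Lambda)\leq CL .
\end{equation}
Thus \eqref{kL} implies $|b_\rho(p_i)|\leq1-c$. The identity $1-|b_\rho(p)|^2=(1-\rho^2)(1-|p|^2)/|1-\rho p|^2$ then gives $1-\rho\asymp1-|p_i|\asymp h$.

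We claim that $k\geq cL$. If there are two distinct poles, one of them has $|b_\rho(p_i)|\geq c$ by \eqref{poles} and the triangle inequality, and the claim follows from \eqref{kL}. If $\bar\delta=\lceil L\rceil$, then \eqref{Om} and $\omega_{\max}^2\geq8$ give $\Omega_1\geq c$, so $k\geq c\Lambda\geq cL$.

The claim and \eqref{kU} give $\Lambda\leq CL$. The definition of $k$ then gives $r_0\geq c$, hence $r_1,\Omega_1\geq c$, and $\delta\leq CL$ by \eqref{Om}. Finally, $\omega_{\max}\asymp1/h$ exceeds $\Omega_1$ when $h$ is small. In that case $\Lambda/(2\delta)=\log(1+\Omega_1^2)\leq C$.
\end{proof}

So far the bias term $Q$ could be as large as $L^2$. The next result is the key to excluding this. It says that, in the region just found, a bounded increase of the scale reduces $Q$ by any prescribed factor. We use an inequality of Gabriel.

\begin{lemma}[\cite{gabriel}]\label{lem_gab}
If $\Phi$ is analytic on $|z|\leq s$ and $E$ is a convex curve in this disc, for instance a circular arc, then $\int_E|\Phi|^2|\dd z|\leq2\int_{|z|=s}|\Phi|^2|\dd z|$.
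\end{lemma}

\begin{proposition}\label{prop_contr}
For every $\epsilon>0$ there is a constant $M>1$ such that, for $N$ large enough, \eqref{loc} implies $q_i(Ma)\leq\epsilon\,q_i(a)$ for every $i$.
\end{proposition}
\begin{proof}
Let $p=p_i$ and let $x=k_p\cdot(X\circ b_p)$ satisfy $\|x\|_{Ma}\leq1$. For a constant $\tau\geq1$ put $r=1-\tau/L$ and
\[
\tilde x(z)=k_p(z)\,X(r\,b_p(z)).
\]
The Laguerre coefficients of $\tilde x$ are $r^jX_j$, so the first $m_i$ of them retain at least half of their energy. It is therefore enough to choose $\tau$ and $M$ so that $\|\tilde x\|_a^2\leq\epsilon/2$. Below, $c$ and $C$ do not depend on $\tau$ or $M$.

\emph{The norm of $\tilde x$.} By \eqref{loc}, the triangle inequality and the invariance of the two distances, $b_p(\Gamma_0)$ lies in a disc $|\zeta|\leq1-c$, and the arc $E=b_p(\Gamma_1)$ has diameter at least $c$. By \eqref{change}, $\int_E|X|^2|\dd\zeta|\leq2\pi a^{-1/2}$. Apply Lemma \ref{lem_int} with $j=\lfloor c_1L\rfloor$, where $c_1$ is so small that $|P|\leq a^{-1/8}$ on the unit disc. Then $X-P=BY$, where $B$ is a Blaschke product with $j$ zeros on $E$ and $\|Y\|\leq2$. For $|\zeta|\leq1/2$ we have $|B(\zeta)|\leq(1-c)^j$, hence $|X(\zeta)|\leq N^{-c}$. Cauchy's estimates give $|X_l|\leq2^lN^{-c}$, so $\sum_{l\leq c_2L}|X_l|^2\leq N^{-c}$ for a small $c_2>0$. The remaining coefficients are damped by the factor $r^l$. Thus
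\begin{equation}\label{step1}
\|\tilde x\|^2\leq N^{-c}+e^{-2c_2\tau}.
\end{equation}

\emph{The kernel term.} Outside $\Gamma_0$ we have $aw\leq1$, so that part of $a\,\tilde x^*\Kc\tilde x$ is at most $\|\tilde x\|^2$. To treat $\Gamma_0$, let
\[
\Phi(z)=\sqrt a\,x(z)\Big(\frac{1-\rho}{1-z}\Big)^\delta,\qquad I(s)=\frac1{2\pi}\int_{-\pi}^\pi|\Phi(s\ei)|^2\dd\vartheta .
\]
Then $I(\rho)\leq1/M$ and $I(\sqrt\rho)\leq4^\delta a\leq e^{CL}$. Since $\log I(s)$ is convex in $\log s$,
\begin{equation}\label{three}
I(\rho^{1-t/2})\leq M^{-1/2}e^{CLt},\qquad0\leq t\leq1/2 .
\end{equation}
Consider the M\"obius map $\varphi(z)=b_p^{-1}(r\,b_p(z))$. From $|b_p'|=|k_p|^2$ we get $|\tilde x|^2=r^{-1}|x\circ\varphi|^2|\varphi'|$. The derivative of $b_p^{-1}$ is at most $Ch$ in modulus on $|\zeta|\leq1-c$, hence
\[
|\varphi(z)-z|\leq Ch\tau/L,\qquad z\in\Gamma_0 .
\]
This has two consequences. First, since $|1-z|\geq ch$ and $\delta\leq CL$, we have $|(1-\varphi(z))/(1-z)|^{2\delta}\leq e^{C\tau}$ on $\Gamma_0$. Second, the circular arc $\varphi(\Gamma_0)$ lies in the disc of radius $\rho^{1-t/2}$ with $t=C\tau/L$. By Lemma \ref{lem_gab} and \eqref{three},
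\[
\int_{\Gamma_0}aw|\tilde x|^2|\dd z|\leq2e^{C\tau}\int_{\varphi(\Gamma_0)}|\Phi|^2|\dd z|\leq Ce^{C\tau}M^{-1/2}.
\]
Together with \eqref{step1}, this gives $\|\tilde x\|_a^2\leq2N^{-c}+2e^{-2c_2\tau}+Ce^{C\tau}M^{-1/2}$. Choose first $\tau$ and then $M$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th_main}
Let Assumptions \ref{ass1} and \ref{ass2} hold. If $G$ has only one distinct pole take $\bar\delta=\lceil\log N\rceil$; otherwise take any $\lceil\log N\rceil\leq\bar\delta\leq N$. With probability at least $1-1/N$,
\[
\|\hat g-g\|^2\leq C\,\frac{\sigma^2\log N}{N},\qquad1-\hat\beta\asymp h,\qquad\hat\delta\leq C\log N,
\]
and $\hat\delta\geq c\log N$ if $h\leq h_0$. All constants depend only on $G$ and $\kappa$.
\end{theorem}
\begin{proof}
By Theorem \ref{th_any}, Proposition \ref{prop_loc} applies to the minimizer. This proves the claims on $\hat\beta$ and $\hat\delta$. Unprimed quantities will refer to the minimizer, and primed ones to $(M\hat\lambda,\hat\beta,\hat\delta)$. By \eqref{adm2}, the latter point lies in $\Theta$ for any constant $M$. By Proposition \ref{prop_contr} and \eqref{Qq}, we can choose $M$ so that
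\[
Q'\leq(Q+1)/2 .
\]
Either $h\leq h_0$ and $\hat\delta\geq cL$, or $h>h_0$ and $1-\rho\geq c$. In both cases Proposition \ref{prop_up}(i) gives $d\leq d'\leq CL$. The derivative of $V-d$ with respect to $\log\lambda$ is $\tr H^2$, which is at most $d'$ between the two points. Hence
\[
J'-J\leq d'\log M+Q'-Q\leq CL-Q/2 .
\]
By \eqref{RJ}, both $R$ and $R'$ are at most $Q+CL$. Minimality and \eqref{noise} now give
\[
0\leq\ell'-\ell\leq CL-Q/2+C\sqrt{L(Q+L)} .
\]
Therefore $Q\leq CL$ and $R\leq CL$. By \eqref{noise}, $\|A(\hat g-g_T)\|^2\leq C\sigma^2L$, and Assumption \ref{ass2} completes the proof.
\end{proof}

The same argument controls the $\ell^1$ error, and thus the error on the frequency response at all frequencies.

\begin{corollary}
On the same event, $\|\hat g-g\|_1\leq C\log N/\sqrt n$.
\end{corollary}
\begin{proof}
Let $t_1=\lceil C_1L/h\rceil$. By the Cauchy--Schwarz inequality and $n\asymp Nh/\sigma^2$, the first $t_1$ terms contribute at most $CL/\sqrt n$. Next, $\hat g^\top K^{-1}\hat g\leq\hat\lambda\|y\|^2/\sigma^2\leq N^C$, so $|\hat g(t)|^2\leq N^C\hat\beta^{t-1}$. Since $1-\hat\beta\asymp h\geq1/N$, the tails of $\hat g$ and $g$ beyond $t_1$ contribute at most $1/\sqrt n$ when $C_1$ is large.
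\end{proof}

\section{Optimality among ECLS kernels}\label{sec_ecls}
One may hope to do better by shaping the stationary part of the kernel to the system, as discussed in \cite{chen,harmonic}. The following result shows that this cannot improve the rate in Theorem \ref{th_main}.

\begin{theorem}\label{th_ecls}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $G$ have two poles with different real parts. For every nonrandom admissible pair with an ECLS kernel, possibly depending on $G$, $h$, $\sigma$ and the input,
\[
\mathbb E\|\hat g-g\|^2\geq c\,\frac{\sigma^2\log N}{N}.
\]
\end{theorem}
\begin{proof}
The two poles satisfy $|b_{|p_1|}(|p_2|)|\geq2\epsilon$ for a constant $\epsilon>0$. The minimum of $|b_p|$ on the circle $|z|=\rho$ is $|b_{|p|}(\rho)|$. So, whatever $\rho$ is, one pole $p=p_i$ has $|b_p|\geq\epsilon$ on this circle.

Choose $x=k_p\cdot(P\circ b_p)$, with $\deg P\leq m$ and $\|P\|=1$, orthogonal to the first $m$ eigenvectors of $a\Kc$. Then $a\,x^*\Kc x\leq4$. For each zero $\zeta_0$ of $P$ with $|\zeta_0|<\epsilon/2$, replace the factor $\zeta-\zeta_0$ by $1-\bar\zeta_0\zeta$. Each replacement preserves $\|P\|$ and multiplies $|x|$ on the circle by at most $4/\epsilon$. The new polynomial has no zeros in $|\zeta|<\epsilon/2$. Thus the new $P$ and $x$ satisfy
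\[
1=\|P\|\leq|P(0)|(1+2/\epsilon)^m,\qquad\|x\|_a^2\leq1+4(4/\epsilon)^{2m}.
\]
It follows that $q_i(a)\geq C^{-m-1}$. By \eqref{Qq}, either $m\geq cL$ or $Q\geq n^{3/4}$. In both cases \eqref{Rlow} gives $R\geq cL$. Finally, $\mathbb E\,\Ec\geq\kappa R-o(1)$ by Assumption \ref{ass2}.
\end{proof}

\section{Kernels of fixed order}\label{sec_fixed}
It remains to show that the order has to grow. The first bound below holds for all hyperparameters at once. It therefore applies to every tuning rule, including one which sees both the data and the true system.

\begin{theorem}\label{th_fixed}
Let Assumptions \ref{ass1} and \ref{ass2} hold, let $G$ have at least two distinct poles, and fix $D\geq1$. With probability at least $1-1/N$ the following statements hold.
\begin{itemize}
\item[(i)] Every admissible pair with a standard kernel of order at most $D$ satisfies
\[
\Ec\geq c\min\{n^{1/(4D+1)},\,1/h\}-C\log N .
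\]
\item[(ii)] Let $h\leq n^{-1/(2D+1)}$. Consider any set of such pairs which contains all admissible TC$D$ pairs with $1/4\leq\beta\leq1-1/N$; for $D=2$, SS may replace TC2. Every minimizer of $\ell$ over this set satisfies $\Ec\asymp n^{1/(2D+1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{noise}, \eqref{Rlow} and Assumption \ref{ass2},
\begin{equation}\label{Elow}
\Ec\geq c\,(m+Q^2/n)-CL .
\end{equation}
We claim that $Q\leq n^{3/4}$ implies
\begin{equation}\label{claim}
a\geq\frac{cn}{Q+1},\qquad m+1\geq c\min\{a^{1/(2D)},1/h\}.
\end{equation}
Choose a pole $p$ with $|b_\rho(p)|\geq c$, and take $x=z^t(z+\rho)b_\rho k_p$ with $t\geq0$ an integer. By \eqref{wD}, \eqref{poles} and \eqref{Qq},
\[
Q+1\geq\frac{cn|p|^{2t}}{1+a\beta^t}.
\]
The choice $t=0$ gives the first part of \eqref{claim}, and in particular $a\geq cn^{1/4}$. The choice $t=\lceil t_0\rceil$, where $t_0=\log a/\log(1/\beta)$, gives $t_0\geq cL/h$.

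If $\omega_{\max}\leq a^{1/(8D)}$, then $aw\geq ca^{3/4}$ on the whole circle. Proposition \ref{prop_eig}(i) with $\vartheta_0=\pi$ shows that $\mu_j\geq4$ for $j\leq t_0/4$, which proves the claim. Otherwise $\rho\geq1/2$, and moreover $\omega_{\max}\geq c/h$. Indeed, if $\omega_{\max}\leq1/h\leq N$, then $\log a\leq8DL$, so $\log(1/\beta)=\log a/t_0\leq Ch$. We may therefore take $\Omega=c_1\min\{a^{1/(2D)},1/h\}\leq\omega_{\max}$, with $c_1$ so small that $aw\geq30$ for $\omega\leq\Omega$. Proposition \ref{prop_eig}(i) gives $\mu_j\geq4$ for $j\leq\Omega/26$, and \eqref{claim} follows.

(i) If $Q>n^{3/4}$, use \eqref{Elow} directly. Otherwise \eqref{Elow} and \eqref{claim} give
\[
\Ec\geq c\min\{a^{1/(2D)},1/h\}+cn/a^2-CL .
\]
Keep the first term when $a\geq n^{2D/(4D+1)}$, and the second one otherwise.

(ii) Take $\beta=\beta_*$ and $a=n^{2D/(2D+1)}$. This pair is admissible by \eqref{adm2}, and it has $V+Q\leq Cn^{1/(2D+1)}$ by Proposition \ref{prop_up}(ii)--(iii). The same is true for SS when $D=2$, since $c\,\Kc_{TC2}\preceq\Kc_{SS}\preceq C\Kc_{TC2}$. By \eqref{oracle}, a minimizer has $\Ec+Q\leq Cn^{1/(2D+1)}$. Then \eqref{claim} forces $a\geq cn^{2D/(2D+1)}$ and $m\geq cn^{1/(2D+1)}$, and \eqref{Elow} gives the matching lower bound.
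\end{proof}

Part (ii) covers TC and DC with $D=1$. With $D=2$ it covers SS, TC2, DC2 and the generalized-correlated kernel of \cite{zorzi}, which accounts for the similar performance of SS and TC2 observed there. The table in Section \ref{sec_intro} follows by taking $n\asymp N$, $h=N^{-1/2}$ and $T=\lceil N^{3/4}\rceil$.

\section{Conclusions}\label{sec_conc}
We have shown that, under fast sampling, the order of a TC kernel determines the rate at which a finite dimensional system is learnt. Each fixed order, the stable spline kernel included, is slower than the parametric rate by a power of $N$. If the order is left to the marginal likelihood, it grows like $\log N$ and the loss drops to a single logarithm, uniformly in the sampling period. For systems with two different decay rates, no ECLS kernel has a better rate. Orders up to $\lceil\log N\rceil$ suffice, so the inverse kernel matrices remain narrowly banded. Our results concern open-loop data with known noise variance, and the constants depend on the continuous-time system. Finding their sharp values, and treating data collected under feedback, remain open.

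\end{document}
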